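\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lB}{\lambda_{\mathrm{Bell}}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Optimal inputs for conjugate random channels]{A state asymptotically minimizing the output entropy of tensor powers of conjugate random channels with large output}
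\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Random quantum channel, minimum output entropy, additivity, free probability}

\begin{abstract}
Let $\Phi_n$ be the quantum channel given by a Haar isometry, with output dimension $k$, environment dimension $n$ and input dimension asymptotic to $tnk$. For each $t\in(0,1)$, each $k$ above a threshold $k_0(t)$ and each fixed $r$, we find the almost sure limit, as $n\to\infty$, of the minimum output entropy of $(\Phi_n\otimes\bar\Phi_n)^{\otimes r}$. The minimum is over all inputs, including those that depend on the channel. The limit is additive in $r$. It is attained by copies of one pure state, the top singular vector of the complementary channel, and it is expressed through the top eigenvalue of an explicit operator on a free product. For every $k\geq2$ and $t\in(0,1)$, this state gives asymptotically strictly less entropy than the Bell state.
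\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}
The minimum output entropy of a quantum channel is
\[
S_{\min}(\Phi)=\min_\rho S(\Phi(\rho)),
\]
where $S$ is the von Neumann entropy. Its behaviour under tensor products is tied to the question of whether entangled inputs help to send classical information. Hastings \cite{Has} found channels with $S_{\min}(\Phi\otimes\bar\Phi)<2S_{\min}(\Phi)$. Like Hayden and Winter \cite{HW}, he estimated the left side by using a Bell state as input. He also conjectured that entanglement between different conjugate pairs brings no further gain:
\begin{equation}\label{eq:hastings}
S_{\min}\big((\Phi\otimes\bar\Phi)^{\otimes r}\big)=r\,S_{\min}(\Phi\otimes\bar\Phi).
\end{equation}

Consider the Haar random channel $\Phi_n$ with output dimension $k$, environment dimension $n\to\infty$ and input dimension $\sim tnk$. Collins and Nechita \cite{CN} showed that the output of the Bell state has, in the limit, one eigenvalue
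\[
\lB=t+\frac{1-t}{k^2}
\]
and $k^2-1$ equal smaller ones. Its entropy therefore tends to $g(\lB)$, where
\[
g(\lambda)=h(\lambda)+(1-\lambda)\log(k^2-1)
\]
and $h$ is the binary entropy. Collins, Fukuda and Nechita \cite{CFN} proved that the Bell state is asymptotically optimal within a class of well-behaved inputs chosen independently of the channel. Fukuda and Nechita \cite{FN} extended this to tensor powers. The paper \cite{CFN} leaves open whether the Bell state is optimal among all inputs, and suggests looking at inputs correlated with the channel.

For a single channel, the limit of $S_{\min}(\Phi_n)$ was found by Belinschi, Collins and Nechita \cite{BCN}. For conjugate pairs, that paper and recent work on related models \cite{LLNW,Wang} use the upper bound given by a Bell state. Guo, Yao and Zhou \cite{GYZ} have shown that \eqref{eq:hastings} holds for R\'enyi entropies of integer order at least two, but fails for the von Neumann entropy for certain channels.

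\subsection{Results}
We solve the unrestricted minimization problem in the limit $n\to\infty$, for large fixed $k$. Let $\psi_n$ be the input whose coefficient matrix is the top singular vector of the complementary channel. We define a number $\lambda_{k,t}$ in Section \ref{sec:perron} and prove the following.

For each $t\in(0,1)$ there is $k_0(t)$ such that, for every $k\geq k_0(t)$ and every fixed $r\geq1$, almost surely
\begin{equation}\label{eq:intro}
\lim_{n\to\infty}S_{\min}\big((\Phi_n\otimes\bar\Phi_n)^{\otimes r}\big)=r\,g(\lambda_{k,t}).
\end{equation}
This is Theorem \ref{thm:main}. The limit is attained by $\psi_n^{\otimes r}$, and for $r=1$ the optimal input is asymptotically unique. The threshold $k_0(t)$ does not depend on $r$. In particular, these channels satisfy \eqref{eq:hastings} up to an error that vanishes as $n\to\infty$.

We also show that $\lambda_{k,t}>\lB$ and that $\psi_n$ asymptotically beats the Bell state for all $k\geq2$ and $t\in(0,1)$ (Theorem \ref{thm:notbell}). For fixed $t$ and $k\to\infty$,
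\begin{equation}\label{eq:expansion}
\lambda_{k,t}=t+\frac1{k^2}+O(k^{-3}),\qquad
g(\lB)-g(\lambda_{k,t})=\frac{t}{k^2}\log\frac{tk^2}{1-t}+O\Big(\frac{\log k}{k^3}\Big).
\end{equation}

The central step is Theorem \ref{thm:free}. It says that, for large $k$, the free probability limit of $\Phi_n\otimes\bar\Phi_n$ is additive with every channel of finite output dimension. Its proof uses two older devices: second derivatives of the entropy written as divided differences, as in the local additivity theorem of Gour and Friedland \cite{GF}, and differentiation of an interpolation inequality, as in Hirschman \cite{Hir}. To return to finite $n$ we need a norm estimate for Gaussian matrices acting on several tensor factors. We prove it as an auxiliary result and discuss its antecedents where it is stated.

Section \ref{sec:review} sets up the random and the limiting models. Section \ref{sec:perron} studies $\psi_n$ and $\lambda_{k,t}$. Section \ref{sec:free} proves additivity in the limiting model, and Section \ref{sec:norm} proves the norm estimate. They are combined in Section \ref{sec:main}.

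\section{Review on random channels and their free limit}\label{sec:review}

\subsection{Random quantum channels}
Fix $k\geq2$, $t\in(0,1)$ and integers $d_n$ with $d_n/(nk)\to t$. Let $V_n:\C^{d_n}\to\C^k\otimes\C^n$ be a Haar isometry and $P_n=V_nV_n^*$. Put
\[
\Phi_n(\rho)=\Tr_{\C^n}(V_n\rho V_n^*),\qquad
\Phi_n^C(\rho)=\Tr_{\C^k}(V_n\rho V_n^*),\qquad
\Psi_n=\Phi_n\otimes\bar\Phi_n,
\]
where $\bar\Phi_n$ is defined by $\bar V_n$. In \cite{CFN} the names $\Phi$ and $\Phi^C$ are exchanged, which does not affect the output entropy of pure inputs. For a unit vector $\varphi$ we write $\Psi_n(\varphi)$ for $\Psi_n(|\varphi\ra\la\varphi|)$.

We identify $\varphi\in\C^{d_n}\otimes\C^{d_n}$ with its coefficient matrix, so that $(V_n\otimes\bar V_n)\varphi=V_n\varphi V_n^*$. If $\phi=k^{-1/2}\sum_i|ii\ra$ is the Bell vector of the output space, then
\begin{equation}\label{eq:overlap}
\la\phi|\Psi_n(\varphi)|\phi\ra=\frac1k\|\Phi_n^C(\varphi)\|_2^2 .
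\end{equation}
The states commuting with every $u\otimes\bar u$, for $u$ unitary, are the isotropic states
\[
\sigma_\lambda=\lambda|\phi\ra\la\phi|+\frac{1-\lambda}{k^2-1}\big(1-|\phi\ra\la\phi|\big).
\]
We have $S(\sigma_\lambda)=g(\lambda)$, and $g$ is strictly decreasing on $[k^{-2},1]$. With $D$ the relative entropy, every state $Z$ satisfies
\begin{equation}\label{eq:twirl}
S(Z)=g(\lambda)-D(Z\|\sigma_\lambda),\qquad\text{where }\lambda=\la\phi|Z|\phi\ra .
\end{equation}
All logarithms are natural.

\subsection{Entropy of vectors}
Let $R$ be a finite-dimensional output space and $R'$ a separable environment. We view $x\in R\otimes R'$ as a matrix, with output marginal $xx^*$, Schatten norms $\|x\|_q$ and $\|x\|=\|x\|_2$. Set
\[
\eta(x)=-\Tr xx^*\log xx^*,\qquad S(x)=\eta(x/\|x\|).
\]
For a nonzero closed subspace $\V\subseteq R\otimes R'$, let $S_{\min}(\V)=\inf_{0\neq x\in\V}S(x)$. In a tensor product, outputs are grouped together and so are environments. If $\mathcal G$ is an additional output and $\mathcal G'$ an additional environment, then
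\begin{equation}\label{eq:ancilla}
S(x)\geq S_{\min}(\V)\qquad\text{for }0\ne x\in\mathcal G\otimes\mathcal G'\otimes\V .
\end{equation}
Indeed, measuring $\mathcal G$ and then $\mathcal G'$ in orthonormal bases leaves vectors of $\V$. By concavity, neither measurement increases the average entropy.

Besides the Holevo bound and data processing, we use three standard facts \cite{Tom,Wat}.
\begin{itemize}
\item The maximum of $|\la x,Uy\ra|$ over unitaries $U$ of the environment is $\|x^*y\|_1$. Over unitaries of the output it is $\|xy^*\|_1$.
\item For states, $D(\rho\|\sigma)\leq\log\Tr(\rho\sigma^{-1/2}\rho\sigma^{-1/2})$ if the support of $\sigma$ contains that of $\rho$.
\item If $\Sigma\geq0$ and $Q_1,\dots,Q_m$ are projections with sum $1$, then $\Sigma\leq m\sum_iQ_i\Sigma Q_i$ (pinching).
\end{itemize}

\subsection{The free model}
Let $s_1,\dots,s_{k^2}$ be free standard semicircular variables generating the von Neumann algebra $\N$, which is a factor. Let $\M=M_k\otimes\N$, with normalized trace $\tau$. Choose a Hilbert--Schmidt orthonormal basis $(h_i)$ of the Hermitian $k\times k$ matrices. Then
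\[
\mathbf s=k^{-1/2}\sum_ih_i\otimes s_i
\]
is standard semicircular and free from $M_k$ \cite{VDN}. Thus $\M=M_k*\D$, where $\D$ is generated by $\mathbf s$. Let $p=p_t=1_{[c_t,\infty)}(\mathbf s)$, with $c_t$ chosen so that $\tau(p)=t$. Let $\hat p=p/\sqrt t$; this unit vector plays the role of the Bell input.

We have $L^2(\M)=A\otimes B\otimes L^2(\N)$ with $A=B=\C^k$. Left multiplication by $M_k$ acts on $A$, and right multiplication acts on $B$. The output space is $A\otimes B$, and the counterpart of the range of $V_n\otimes\bar V_n$ is
\[
\W_t=pL^2(\M)p .
\]
Let $u_0=1,u_1,\dots,u_{k^2-1}$ be the Weyl unitaries, an orthonormal basis of $L^2(M_k)$. The projection $E=|\phi\ra\la\phi|\otimes1$ is given by $Ex=k^{-2}\sum_ju_jxu_j^*$. Its compression to $\W_t$ is the positive operator
\[
Tx=p\,(Ex)\,p .
\]

\subsection{Erasure projections}
The space $L^2(\M)$ is spanned by $1$ and the reduced words, whose letters are centered and come alternately from $M_k$ and $\D$. Let $\mathcal K_0$ be the closed span of the words that begin and end in $\D$, and $\mathcal L$ that of the words that begin and end in $M_k$. Then
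\begin{align}
L^2(\M)&=L^2(M_k)\ \oplus\ L^2(M_k)\otimes\mathcal K_0\otimes L^2(M_k)\label{eq:dec1}\\
&=L^2(\D)\ \oplus\ L^2(\D)\otimes\mathcal L\otimes L^2(\D).\label{eq:dec2}
\end{align}
In \eqref{eq:dec1} the first summand is $A\otimes B$ and the second is $(A\otimes\C^k)\otimes\mathcal K_0\otimes(\C^k\otimes B)$. Adjoin one new basis vector to each of $\C^k,\C^k,\mathcal K_0$. Call the resulting spaces $A',B',\mathcal K$, and let $Y_0$ be the tensor product of the three new vectors. Sending the first summand to $A\otimes B\otimes Y_0$ gives an embedding
\[
L^2(\M)\subseteq\HH=(A\otimes B)\otimes(A'\otimes B'\otimes\mathcal K).
\]
It commutes with both actions of $M_k$, so it changes only the environment.

For $l\in\{A,B\}$ let $Q_l$ be the projection of $\HH$ onto the vectors whose $l\otimes l'$ factor is $k^{-1/2}\sum_{i\leq k}|ii\ra$. On such vectors the output $l$ is maximally mixed and independent of all other outputs, and we say that $l$ is \emph{erased}. On $L^2(\M)$, the projection $Q_A$ keeps the words that begin in $\D$, and $Q_B$ keeps those that end in $\D$. For an operator $X$ on $A\otimes B$,
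\begin{equation}\label{eq:QXQ}
Q_lXQ_l=k^{-1}(\Tr_lX)\,Q_l .
\end{equation}
For $f\subseteq\{A,B\}$ put $Q_f=\prod_{l\in f}Q_l\prod_{l\notin f}(1-Q_l)$. A unit vector $x\in\HH\otimes\V$ defines a probability law $\mu_x(f)=\|Q_fx\|^2$.

\begin{lemma}\label{lem:law}
Let $x\in\W_t\otimes\V$ be a unit vector, and let $w$ be the squared norm of its component orthogonal to $\hat p\otimes\V$. Then
\[
\mu_x=(1-w)\mu_0+w\mu_1,\qquad \mu_0=t\,\delta_\emptyset+(1-t)\,\delta_{\{A,B\}} .
\]
Here $\mu_1$ is a mixture of laws under which $A$ and $B$ are erased independently, each with probability $1-t$ or $1$.
\end{lemma}

\begin{proof}
On the first summand of \eqref{eq:dec2}, both $1-Q_A$ and $1-Q_B$ equal $|1\ra\la1|$. On the second summand they act as $|1\ra\la1|$ on the first and on the last factor, respectively. The space $\W_t$ is obtained by replacing each $L^2(\D)$ with $pL^2(\D)$, and the compression of $|1\ra\la1|$ to $pL^2(\D)$ is $t|\hat p\ra\la\hat p|$. Split each copy of $pL^2(\D)$ into $\C\hat p$ and its complement. This splits $\W_t$ into six orthogonal blocks. The compression of each $Q_f$ is block diagonal and scalar on each block. The block $\C\hat p$ gives $\mu_0$, and the other five give laws of the stated kind.
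\end{proof}

\section{Adapted pure inputs for $\Phi\otimes\bar\Phi$}\label{sec:perron}

\subsection{The Perron state}

\begin{definition}
The \emph{Perron state} $\psi_n$ is any unit vector maximizing \eqref{eq:overlap}, and $\lambda_n$ is the maximal value. We set
\[
\lambda_{k,t}=\lim_{j\to\infty}\la\hat p,T^j\hat p\ra^{1/j},
\]
which is the top of the support of the spectral measure of $T$ at $\hat p$.
\end{definition}

Thus $\psi_n$ is a top eigenvector of the completely positive map $(\Phi_n^C)^*\circ\Phi_n^C$. By freeness, each $t\la\hat p,T^j\hat p\ra=\tau(T^jp)$ is a polynomial in $t$.

\begin{theorem}\label{thm:notbell}
For all $k\geq2$ and $t\in(0,1)$ we have $\lambda_{k,t}>\lB$. Almost surely, $\liminf_n\lambda_n\geq\lambda_{k,t}$ and
\[
\limsup_{n\to\infty}S(\Psi_n(\psi_n))\leq g(\lambda_{k,t})<g(\lB).
\]
\end{theorem}

\begin{proof}
Put
\[
p^\circ=\frac{p-t}{\sqrt{t(1-t)}},\qquad
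\vartheta=\frac1{\sqrt{k^2-1}}\sum_{j\neq0}u_jp^\circ u_j^*\in\mathcal L,\qquad
\zeta=\hat p\,\vartheta\,\hat p .
\]
These are unit vectors, and $\zeta\perp\hat p$ by \eqref{eq:dec2}. From $Ep=t+k^{-2}\sqrt{t(1-t)}\,(p^\circ+\sqrt{k^2-1}\,\vartheta)$ we obtain
\begin{equation}\label{eq:Tp}
T\hat p=\lB\,\hat p+\beta\zeta,\qquad \beta^2=\frac{t^2(1-t)(k^2-1)}{k^4}.
\end{equation}
The spectral measure at $\hat p$ has mean $\lB$ and variance $\beta^2>0$. Hence $\lambda_{k,t}>\lB$.

The number $\lambda_n$ is the norm of the positive operator $T_nX=P_n(EX)P_n$ on $P_nM_{kn}P_n$, where $E$ is given by the same formula as before. The projection $P_n$ is almost surely asymptotically free from $M_k\otimes1$ \cite[Section 5.4]{AGZ}. Therefore, for every $j$,
\[
\lambda_n^j\geq d_n^{-1}\Tr(T_n^jP_n)\longrightarrow\la\hat p,T^j\hat p\ra .
\]
This gives $\liminf\lambda_n\geq\lambda_{k,t}$, and \eqref{eq:twirl} gives the entropy bound.
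\end{proof}

\begin{remark}
This does not contradict \cite{CFN,FN}. The inputs there are fixed before the channel is drawn, whereas $\psi_n$ depends on $V_n$.
\end{remark}

\subsection{Large output dimension}
In this subsection and in Section \ref{sec:free}, $t$ ranges over a compact interval $I\subset(0,1)$. The constants $C$, the implied constants and the meaning of ``$k$ large'' depend only on $I$.

\begin{proposition}\label{prop:spectrum}
For $k$ large the following hold, with $\lambda=\lambda_{k,t}$.
\begin{enumerate}
\item The number $\lambda$ is a simple eigenvalue of $T$. The rest of the spectrum lies in $[0,(t+2/k)^2]$, and $(t+2/k)^2<\lambda<1$.
\item A unit eigenvector $\psi$ satisfies $\|\psi-\hat p\|=O(1/k)$, and \eqref{eq:expansion} holds.
\item The function $t\mapsto\lambda_{k,t}$ is continuous on $I$.
\item The output marginal of $\psi$ is $\sigma_\lambda$. If $\sigma'$ is its environment marginal, then
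\[
\|Q_l\sigma_\lambda Q_l\|+\|Q_l\sigma'Q_l\|\leq Ck^{-2}\qquad(l=A,B).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:QXQ}, $\|EQ_l\|=1/k$. Hence
\begin{equation}\label{eq:Ex}
\|Ex\|\leq\|Q_\emptyset x\|+\tfrac2k\|x\| .
\end{equation}
Let $T_\perp$ be the compression of $T$ to $\W_t\ominus\C\hat p$. Lemma \ref{lem:law} gives $\|T_\perp\|\leq(t+2/k)^2$, which is below $t$ by a fixed margin for $k$ large. Since $\la\hat p,T\hat p\ra>t$, the min-max principle shows that the spectrum of $T$ above $\|T_\perp\|$ is one simple eigenvalue $\lambda>t$. By \eqref{eq:Tp}, its eigenvector is proportional to $\hat p+\beta(\lambda-T_\perp)^{-1}\zeta$, and
\[
\lambda=\lB+\beta^2\la\zeta,(\lambda-T_\perp)^{-1}\zeta\ra .
\]
So $\|\psi-\hat p\|=O(1/k)$, $\lambda=\lambda_{k,t}$ and $\lambda=t+O(k^{-2})$.

The unit vector $kEp^\circ=k^{-1}(p^\circ+\sqrt{k^2-1}\,\vartheta)$ lies in the range of $E$. Its inner product with $\zeta$ is $t\sqrt{1-k^{-2}}$, so $\la\zeta,T_\perp\zeta\ra\geq t^2(1-k^{-2})$. Jensen's inequality from below and the bound on $\|T_\perp\|$ from above give
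\[
\la\zeta,(\lambda-T_\perp)^{-1}\zeta\ra=\frac1{t-t^2}+O(1/k).
\]
Thus $\lambda=\lB+t/k^2+O(k^{-3})$. Since $-g'(x)=\log\frac{x(k^2-1)}{1-x}$, this proves \eqref{eq:expansion}.

For $k$ large and all $j$ we have $\frac12\lambda^j\leq\la\hat p,T^j\hat p\ra\leq\lambda^j$. So $\lambda_{k,t}$ is a uniform limit of continuous functions of $t$, which proves (3).

For a unitary $u\in M_k$, the automorphism $\mathrm{Ad}(u)*\mathrm{id}_\D$ preserves $\tau$, fixes $p$ and commutes with $E$. It therefore fixes $\psi$. So the output of $\psi$ commutes with $u\otimes\bar u$. Since $\la\psi,E\psi\ra=\lambda$, this output is $\sigma_\lambda$. By \eqref{eq:QXQ}, $Q_l\sigma_\lambda Q_l=k^{-2}Q_l$.

Write $E\psi=\sqrt\lambda\,\phi\otimes Y$. The Schmidt decomposition gives $\sigma'\leq|Y\ra\la Y|+(k^2-1)^{-1}$. The unit of $\M$ is the vector $\phi\otimes Y_0$, and $E\hat p=\sqrt t\,\phi\otimes Y_0+O(1/k)$. Hence $\|Y-Y_0\|=O(1/k)$. As $Q_l$ vanishes on $A\otimes B\otimes Y_0$, we get $\|Q_l\sigma'Q_l\|\leq\|Y-Y_0\|^2+(k^2-1)^{-1}$.
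\end{proof}

\section{Additivity in the free model}\label{sec:free}

Throughout this section $\V\subseteq R\otimes R'$ is a nonzero closed subspace with $\dim R<\infty$, and $m=S_{\min}(\V)$. No constant depends on $\V$, $R$ or $R'$. This is what will make $k_0(t)$ independent of the number of copies.

\subsection{A bound valid for all vectors}
With $H$ the Shannon entropy, put
\[
J(\mu)=H(\mu)+\log k\sum_f|f|\,\mu(f).
\]

\begin{lemma}\label{lem:global}
Every unit vector $x\in\HH\otimes\V$ satisfies
\[
S(x)\geq m+J(\mu_x)-\delta_k,\qquad\delta_k=92\,(376/\log k)^{1/4}.
\]
\end{lemma}

\begin{proof}
Write $x_f=Q_fx$ and $\mu=\mu_x$. Each erased output contributes $\log k$ to the entropy, so \eqref{eq:ancilla} gives $S(x_f)\geq m+|f|\log k$ whenever $x_f\ne0$. Thus
\begin{equation}\label{eq:Delta}
\sum_f\eta(x_f)=m+J(\mu)+\Delta,\qquad
\Delta=\sum_f\mu(f)\big(S(x_f)-m-|f|\log k\big),
\end{equation}
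and every term of $\Delta$ is nonnegative. Let
\[
\kappa=\max_{f\neq f'}\max\big(\|x_f^*x_{f'}\|_1,\|x_fx_{f'}^*\|_1\big)\leq1 .
\]
We show that $\Delta$ is large if $\kappa$ is not small, and that the four pieces hardly interfere if $\kappa$ is small.

\textbf{Step 1:} $\Delta\geq\frac14\kappa^2\log k-2$.
We may assume $\kappa>0$. Suppose first that $\kappa=\|x_f^*x_{f'}\|_1$. After renaming, we may assume $A\in f'\setminus f$. Choose a unitary $U$ of the environment with $|\la x_{f'},Ux_f\ra|=\kappa$, and put $y=x_f/\|x_f\|$.

Measure $A$ in its standard basis in the state $y$, and call the outcome $i$. Each conditional vector has entropy at least $m+|f|\log k$, by \eqref{eq:ancilla}. So the Holevo quantity of the conditional states of the environment is at most $S(y)-m-|f|\log k$. Now apply $U$ and measure $A'$, with outcome $i'$. The Holevo bound gives
\[
\Delta\geq\mu(f)\,I(i:i'),
\]
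where $I(i:i')$ is the mutual information.

Call a value of $i$ light if its probability is at most $k^{-1/2}$. At most $\sqrt k$ values are not light. Let $F$ be the projection $\sum_{i\text{ light}}|ii\ra\la ii|$ on $A\otimes A'$, and let $\alpha=\|FUy\|^2$. The event ``$i=i'$ and $i$ is light'' has probability $\alpha$. Under the product of the two marginals it has probability at most $k^{-1/2}$. Data processing gives $I(i:i')\geq\frac\alpha2\log k-\log2$.

Since $A$ is erased in $x_{f'}$, we have $\|(1-F)x_{f'}\|\leq k^{-1/4}$. Therefore $\kappa\leq\sqrt{\mu(f)\alpha}+k^{-1/4}$, so $\mu(f)\alpha\geq\kappa^2/2-k^{-1/2}$. The claim follows. If instead $\kappa=\|x_fx_{f'}^*\|_1$, exchange output and environment: measure $A'$ first, apply a unitary of the output, and then measure $A$.

\textbf{Step 2:} $S(x)\geq\sum_f\eta(x_f)-92\sqrt\kappa$.
Put $\rho=xx^*$, $\rho_f=x_fx_f^*$, $\tilde\rho=\sum_f\rho_f$ and $\Gamma=\rho-\tilde\rho$. Inverses and logarithms are taken on supports. We have $\Tr\Gamma=0$, $\|\Gamma\|_1\leq12\kappa$ and $-\tilde\rho\leq\Gamma\leq3\tilde\rho$. Hence
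\begin{equation}\label{eq:Drho}
D(\rho\|\tilde\rho)\leq\Tr(\Gamma\tilde\rho^{-1/2}\Gamma\tilde\rho^{-1/2})\leq36\kappa .
\end{equation}

Next we bound $y_f=(\log\tilde\rho-\log\rho_f)x_f$. Let $(a_j,e_j)$ and $(b_i,\tilde e_i)$ be the eigenpairs of $\rho_f$ and $\tilde\rho$ with nonzero eigenvalue. Give the pair $(i,j)$ the mass $a_j|\la\tilde e_i,e_j\ra|^2$, and set $z=b_i/a_j$. The total mass is $\mu(f)$, and $\|y_f\|^2=\int\log^2z$. Moreover
\begin{align*}
\int z^{-1}&=\Tr\rho_f\tilde\rho^{-1}\rho_f\leq\mu(f),\\
\int z^{1/2}&=\Tr\rho_f^{1/2}\tilde\rho^{1/2}\leq\|\rho_f^{1/2}\tilde\rho^{1/2}\|_1\leq\sum_{f'}\|x_f^*x_{f'}\|_1\leq\mu(f)+3\kappa .
\end{align*}
The first line uses $\rho_f\leq\tilde\rho$. The second uses $\tilde\rho=XX^*$, where $X$ is the block row $(x_{f'})_{f'}$. For all $z>0$ we have $\frac12\log^2z\leq2z^{1/2}+z^{-1}-3$, as one sees by differentiating twice in $\log z$. It follows that $\|y_f\|^2\leq12\kappa$.

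Now expand
\[
\Tr\rho\log\tilde\rho=\sum_{f,f'}\re\la x_f,(\log\tilde\rho)x_{f'}\ra .
\]
The summand is symmetric in $f,f'$. In a term with $f\neq f'$ we may therefore assume that there is $l\in f'\setminus f$. Then $\log\rho_{f'}$ acts trivially on $l$ and commutes with $Q_l$, so $\la x_f,(\log\rho_{f'})x_{f'}\ra=0$. Replacing $\log\tilde\rho$ by $\log\rho_{f'}$ in each of the sixteen terms gives
\[
-\Tr\rho\log\tilde\rho\geq\sum_f\eta(x_f)-16\sqrt{12\kappa}.
\]
Subtracting \eqref{eq:Drho} proves the claim.

By \eqref{eq:Delta} and Step 2, $S(x)\geq m+J(\mu)+\Delta-92\sqrt\kappa$. If $\kappa^2\log k\geq376$, then $\Delta\geq92$ by Step 1. Otherwise $92\sqrt\kappa\leq\delta_k$.
\end{proof}

\subsection{Bounds near a given vector}
Close to $\psi\otimes\V$ we cannot afford the error $\delta_k$. The next two lemmas give an error proportional to the squared distance.

\begin{lemma}\label{lem:taylor}
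Let $a,b$ be vectors with the same finite-dimensional output and the same environment, and let $\delta>0$. Define a positive operator on such vectors by
\[
\Sigma y=(aa^*+bb^*)y+y(a^*a+b^*b)+\delta y .
\]
Then
\[
\eta(b+a)\geq\eta(b)-2\re\la a,(1+\log bb^*)b\ra-\la a,(4+\log\Sigma)a\ra .
\]
\end{lemma}

\begin{proof}
As $a$ and $b$ have finite rank, we may assume that the environment is finite-dimensional. Fix $0<\gamma\leq\delta$. Put $x=b+\theta a$ for $0\leq\theta\leq1$, and
\[
F(\theta)=\Tr(xx^*+\gamma)\log(xx^*+\gamma).
\]
Up to an additive constant, $F(\theta)=\frac12\Tr q(\tilde x)$, where
\[
\tilde x=\begin{pmatrix}0&x\\x^*&0\end{pmatrix},\qquad q(s)=(s^2+\gamma)\log(s^2+\gamma).
\]
Define $\tilde a$ in the same way. In an eigenbasis of $\tilde x$, with eigenvalues $\xi_i$, the usual formula for the second derivative reads
\[
F''(\theta)=\frac12\sum_{i,j}|\tilde a_{ij}|^2\,\frac{q'(\xi_i)-q'(\xi_j)}{\xi_i-\xi_j},
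\]
with $q''(\xi_i)$ in place of the quotient when $\xi_i=\xi_j$. Since $q''(s)\leq2\log(s^2+\gamma)+6$, the quotient is at most $2\log(\xi_i^2+\xi_j^2+\gamma)+6$. The two blocks of $\tilde a$ contribute equally, so
\[
F''(\theta)\leq2\la a,(3+\log\Sigma_\theta)a\ra,\qquad\Sigma_\theta y=xx^*y+yx^*x+\gamma y .
\]
We have $\Sigma_\theta\leq2\Sigma$, and the logarithm is operator monotone. Hence $F''(\theta)\leq2\la a,(4+\log\Sigma)a\ra$. Apply Taylor's formula on $[0,1]$ and let $\gamma\to0$.
\end{proof}

Fix a product orthonormal basis $(e_i)$ of $\HH$, using the standard bases of $A,B,A',B'$. For $y=\sum_ie_i\otimes y_i$ with $y_i\in R\otimes R'$, put
\[
\nu(y)^2=\sum_i\|y_i\|_\infty^2 .
\]
The $y_i$ are the blocks of the matrix $y$, so $\|y\|_\infty\leq\nu(y)$. Each $Q_l$ replaces groups of $k$ blocks by their average and deletes the other blocks, so it is a contraction for $\nu$. Tensoring with a maximally entangled vector of rank $k$ preserves $\nu$ and divides the operator norm by $\sqrt k$. Consequently
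\begin{equation}\label{eq:nu}
\|Q_fy\|_\infty\leq k^{-|f|/2}\nu(Q_fy)\leq4k^{-|f|/2}\nu(y).
\end{equation}

\begin{lemma}\label{lem:interp}
Let $\Sigma$ be a bounded, positive, invertible operator on $\HH\otimes R\otimes R'$ with $\la y,\Sigma y\ra\leq\nu(y)^2$ for all $y$. Then $\la a,(\log\Sigma)a\ra\leq-m\|a\|^2$ for all $a\in\HH\otimes\V$.
\end{lemma}

\begin{proof}
Let $0<\theta<1$ and $q=2/(1-\theta)$. Write each nonzero block as $a_i=\|a_i\|_q\,\rho_i^{1/q}w_i$, with $\rho_i$ a state on $R$ and $w_i$ a partial isometry. Put
\[
y(z)=\sum_ie_i\otimes\|a_i\|_q\,\rho_i^{(1-z)/2}w_i .
\]
The function $\Sigma^{z/2}y(z)$ is bounded and analytic on the strip $0\leq\re z\leq1$. On both boundary lines its squared norm is at most $\sum_i\|a_i\|_q^2$; on $\re z=1$ this is the hypothesis. Since $y(\theta)=a$, the three lines theorem gives
\[
\la a,\Sigma^\theta a\ra\leq\sum_i\|a_i\|_q^2=\sum_i\|a_i\|^2e^{-\theta S_{q/2}(a_i)} .
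\]
Here $S_{q/2}\leq\log\dim R$ is the R\'enyi entropy of the normalized output. The two sides agree at $\theta=0$. Differentiating there gives $\la a,(\log\Sigma)a\ra\leq-\sum_i\|a_i\|^2S(a_i)$, and each $a_i$ belongs to $\V$.
\end{proof}

\subsection{The exact minimum}

\begin{theorem}\label{thm:free}
For every compact interval $I\subset(0,1)$ there is $k_0$ with the following property. Let $k\geq k_0$ and $t\in I$, and let $\V\subseteq R\otimes R'$ be any nonzero closed subspace with $\dim R<\infty$. If $x\in\W_t\otimes\V$ is a unit vector at distance $\eps$ from the subspace $\psi\otimes\V$, then
\begin{equation}\label{eq:stable}
S(x)\geq g(\lambda_{k,t})+S_{\min}(\V)+\tfrac14h(t)\,\eps^2 .
\end{equation}
Consequently $S_{\min}(\W_t^{\otimes r}\otimes\V)=r\,g(\lambda_{k,t})+S_{\min}(\V)$ for all $r\geq1$.
\end{theorem}

\begin{proof}
Write $\lambda=\lambda_{k,t}$. For $k$ large we have $\lambda\geq t\geq k^{-2}$, so
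\begin{equation}\label{eq:gbound}
g(\lambda)\leq2(1-t)\log k+h(t).
\end{equation}

\textbf{Step 1:} There is $\eps_0>0$, depending only on $I$, such that \eqref{eq:stable} holds for $\eps\leq\eps_0$ and $k$ large.

The case $\eps=0$ is immediate. Otherwise write $x=b+a$, where $b=\psi\otimes v$ with $v\in\V$, and $a\in(\W_t\ominus\C\psi)\otimes\V$ has norm $\eps$. We apply Lemma \ref{lem:taylor} with $\delta=1/(k^2\dim R)$. First,
\[
\eta(b)\geq(1-\eps^2)\big(g(\lambda)+m\big).
\]
The linear term vanishes. Indeed,
\[
(\log bb^*)b=(\log\sigma_\lambda)\psi\otimes v+\psi\otimes(\log vv^*)v .
\]
The operator $\log\sigma_\lambda$ is a combination of $1$ and $E$, and the projection of $E\psi$ onto $\W_t$ is $\lambda\psi$. So $a$ is orthogonal to this vector and to $b$.

For the quadratic term put $\varsigma=\max(\eps^2,1/k)$ and
\[
c_\emptyset=1,\qquad c_{\{A\}}=c_{\{B\}}=\varsigma/k,\qquad c_{\{A,B\}}=k^{-2}.
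\]
We claim that
\begin{equation}\label{eq:cap}
\la Q_fy,\Sigma Q_fy\ra\leq Cc_f\,\nu(y)^2\qquad\text{for all $y$ and $f$.}
\end{equation}
By \eqref{eq:nu}, the two terms of $\Sigma$ containing $a$ contribute at most
\[
2\eps^2\|Q_fy\|_\infty^2\leq32\eps^2k^{-|f|}\nu(y)^2\leq32c_f\,\nu(y)^2 .
\]
The term $bb^*=\sigma_\lambda\otimes vv^*$ contributes at most
\[
\|Q_f\sigma_\lambda Q_f\|\sum_i\|v^*y_i\|_2^2\leq\|Q_f\sigma_\lambda Q_f\|\,\nu(y)^2 .
\]
In the same way, the term $b^*b$ contributes at most $\|Q_f\sigma'Q_f\|\,\nu(y)^2$. Both norms are at most $1$, and for $f\neq\emptyset$ they are at most $Ck^{-2}\leq Cc_f$ by Proposition \ref{prop:spectrum}. Finally $\delta\|y\|^2\leq k^{-2}\nu(y)^2$. This proves \eqref{eq:cap}.

Let $\Sigma'=\sum_fc_f^{-1}Q_f\Sigma Q_f$. Pinching and operator monotonicity give
\[
\log\Sigma\leq\log4+\log\Sigma'+\sum_f(\log c_f)Q_f .
\]
By \eqref{eq:cap}, Lemma \ref{lem:interp} applies to $\Sigma'/(4C)$. With a new constant $C$, we get
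\[
\la a,(4+\log\Sigma)a\ra\leq\eps^2\Big(C-m+\sum_f\mu_{a/\eps}(f)\log c_f\Big).
\]
Apply Lemma \ref{lem:law} to $a/\eps$. Here $w\geq\frac12$ for $k$ large, because $\|\psi-\hat p\|=O(1/k)$. Under $\mu_0$, the mean of $-\log c_f$ is $2(1-t)\log k$. Under independent erasures of probability $1-t$, it is
\[
2(1-t)\log k+2t(1-t)\log(1/\varsigma).
\]
Under $\mu_1$ it is at least this value, since $c_f$ does not increase when $f$ grows. Collecting these estimates and using \eqref{eq:gbound}, we obtain
\[
S(x)\geq g(\lambda)+m+\eps^2\big(t(1-t)\log(1/\varsigma)-C-\log2\big).
\]
The bracket exceeds $1$ when $\eps\leq\eps_0$ and $k\geq\eps_0^{-2}$, for a suitable $\eps_0$.

\textbf{Step 2:} The case $\eps\geq\eps_0$.

Apply Lemma \ref{lem:law} to $x$. We have $\sqrt w\geq\eps-O(1/k)$, so $w\geq\eps^2/2$ for $k$ large. Put $S_1=(1-t)\log k+h(t)$, which is at most $\log k$ for $k$ large. Then $J(\mu_0)=2S_1-h(t)$. For independent erasures, $J$ is a sum over the two outputs. An output erased with probability $1-t$ contributes $S_1$, and one erased with probability $1$ contributes $\log k$. Since $J$ is concave,
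\[
J(\mu_x)\geq2S_1-h(t)+w\,h(t)\geq g(\lambda)+\tfrac12h(t)\eps^2 .
\]
Take $k$ so large that $\delta_k\leq\frac14h(t)\eps_0^2$ on $I$. Lemma \ref{lem:global} now gives \eqref{eq:stable}.

The last assertion follows by induction on $r$, with $\W_t^{\otimes(r-1)}\otimes\V$ in place of $\V$. The vectors $\psi^{\otimes r}\otimes v$ give the upper bound.
\end{proof}

\section{A norm estimate for conjugate Gaussian matrices}\label{sec:norm}

Let $G_1,\dots,G_{k^2}$ be independent $n\times n$ GUE matrices, normalized by $\E\,G_{ab}G_{cd}=\delta_{ad}\delta_{bc}/n$. Their joint law for different $n$ is arbitrary. We use the following standard facts \cite{AGZ}. Almost surely, $\|G_i\|\to2$, and normalized traces of words converge to their values at $(s_i)$. The probability that $\|G_i\|$, or a fixed moment of $G_i$, deviates from its limit by a fixed amount is $O(e^{-cn})$. Also $\E\|G_i\|^q\leq C^q$ for $1\le q\leq n$.

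Let $\mathcal P_r$ be the algebraic tensor product of $2r$ copies of the $*$-algebra of noncommutative polynomials in self-adjoint variables $x_1,\dots,x_{k^2}$. We call the copies \emph{legs}; the first $r$ are \emph{plain} and the last $r$ are \emph{conjugate}. Consider the following representations.
\begin{itemize}
\item The representation $\pi_n$ acts on $(\C^n)^{\otimes2r}$. It sends $x_i$ to $G_i$ in a plain leg and to $\bar G_i$ in a conjugate leg.
\item The representation $\pi_{\min}$ acts on $L^2(\N)^{\otimes2r}$, with one factor for each leg. It sends $x_i$ to left multiplication by $s_i$ in a plain leg and to right multiplication by $s_i$ in a conjugate leg.
\item For a permutation $\alpha\in\mathcal S_r$, the representation $\pi_\alpha$ acts on $L^2(\N)^{\otimes r}$ in the same way, but plain leg $j$ and conjugate leg $\alpha(j)$ share the $j$th factor.
\end{itemize}
We write $\pi\prec\pi'$ if $\|\pi(q)\|\leq\|\pi'(q)\|$ for all $q\in\mathcal P_r$. This gives a $*$-homomorphism between the generated $C^*$-algebras. Hence the inequality persists with matrix coefficients, and after taking the spatial tensor product with a fixed representation.

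Given a free ultrafilter $\omega$, let $\U_r$ be the Hilbert space ultraproduct of the spaces $(\C^n)^{\otimes2r}$, and let $\pi_\omega$ be the representation induced by $(\pi_n)$. Then $\|\pi_\omega(q)\|=\lim_\omega\|\pi_n(q)\|$, also with matrix coefficients.

\begin{proposition}\label{prop:norm}
Almost surely, the following hold.
\begin{enumerate}
\item For all $r,K\geq1$ and $q\in M_K\otimes\mathcal P_r$,
\[
\limsup_n\|\pi_n(q)\|\leq\max_{\alpha\in\mathcal S_r}\|\pi_\alpha(q)\| .
\]
\item For $r=1$ and every $\omega$, there is a decomposition $\U_1=L^2(\N)\oplus\U_1'$ in which $\pi_\omega=\pi_{\mathrm{id}}\oplus\pi'$ and $\pi'\prec\pi_{\min}$.
\end{enumerate}
\end{proposition}

Part (2) is a Gaussian analogue of a conjecture of Hayes, Jekel and Kunnawalkam Elayavalli on Haar unitaries \cite[Conjecture 1.1]{HJK}. Related strong convergence theorems treat independent legs \cite{BCa} and the simultaneous action of unitaries on all legs \cite{BC}. Our proof compares Gaussian moments with a scalar case, in the spirit of Haagerup and Thorbj{\o}rnsen \cite{HT}. It then uses an inequality of Haagerup type \cite{Haa} and the usual power trick.

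\begin{proof}
\textbf{Step 1:} Wick products.
For a monomial $w\in\mathcal P_r$, let $W_n(w)$ be obtained from $\pi_n(w)$ by replacing each product of Gaussian entries by its Wick product. Extend $W_n$ linearly. We recall two formulas \cite[Chapter 3]{Jan}. A Wick product is the sum, over partial pairings $\gamma$ of its factors, of $(-1)^{|\gamma|}$ times the product in which each pair is replaced by its covariance. The expectation of a product of Wick products is the sum of the products of covariances over those complete pairings that have no pair inside a single Wick product.

An entry of $\pi_n(w)$ is a product of $2r$ \emph{strands} $v(G)_{ab}$, where $v$ is a word. Since $\bar G_i=G_i^T$, the input index of a leg is the column index $b$ for a plain leg and the row index $a$ for a conjugate leg. Pairing two equal letters acts by
\[
(XGYGZ)_{ab}\mapsto\tfrac1n\Tr(Y)\,(XZ)_{ab},\qquad
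(XGY)_{ab}(X'GY')_{cd}\mapsto\tfrac1n(XY')_{ad}(X'Y)_{cb}.
\]
Likewise, a pair inside a trace splits it in two, and a pair joining a trace to another trace or to a strand merges them. Each pair gives a factor $1/n$.

Call a strand a \emph{cap} if both its indices are input indices. A cap joins a plain leg to a conjugate leg. There are equally many strands with two output indices, and a strand of either kind has norm $O(\sqrt n)$. If $\gamma$ produces $c$ traces and $u$ caps, its term therefore has operator norm $O(n^{c+u-|\gamma|})$.

Carry out the pairs of $\gamma$ one at a time. Each changes at most one of $c$ and $u$, and by at most one. So the term is bounded, and it is $O(1/n)$ unless every pair increases $c$ or $u$. If $\gamma$ has a pair joining different legs, carry out that pair first; it does not increase $c$. Such a term is therefore $O(1/n)$ or contains a cap. The remaining $\gamma$ sum to the tensor product of the Wick products of the separate legs.

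For a word $w$ in one leg, the expansion writes $W_n(w)$ as $w(G)$ plus shorter words. Their coefficients are polynomials in $1/n$ and in normalized traces. Hence $\|W_n(w)-U_w(G)\|\to0$ for a polynomial $U_w=w+(\text{lower degree terms})$. For a shorter word $v$ we have $\E\Tr(v(G)^*W_n(w))=0$, and so $\tau(v(s)^*U_w(s))=0$. Thus the $U_w(s)$ form the standard orthonormal basis of the full Fock space $L^2(\N)$. In particular, $U_{x_1^a}$ is the Chebyshev polynomial of the second kind, whose maximum modulus on $[-2,2]$ is $a+1$. The same holds in a conjugate leg, since the $\bar G_i$ are again independent GUE matrices.

Let $U$ be the linear map on $\mathcal P_r$ that applies $w\mapsto U_w$ in each leg. We have shown that, in operator norm,
\begin{equation}\label{eq:wick}
W_n(q)=\pi_n(Uq)+(\text{finitely many bounded terms with a cap})+o(1).
\end{equation}
Each term with a cap is a uniformly bounded operator composed with a functional of the form $X\mapsto n^{-1/2}\Tr(v(G)X)$. This functional is applied to one plain and one conjugate leg, identified with $M_n$.

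\textbf{Step 2:} Comparison with one variable.
Let $q$ be homogeneous of degree $a_l$ in leg $l$, and let $|q|$ be the Euclidean norm of its coefficients. We claim that almost surely
\begin{equation}\label{eq:haagerup}
\limsup_n\|W_n(q)\|\leq|q|\prod_{l=1}^{2r}(a_l+2).
\end{equation}
We have
\[
\E\Tr\big(W_n(q)W_n(q)^*\big)^j=\sum_\gamma b_\gamma(q)\,m_\gamma(n),
\]
where $\gamma$ runs over the complete pairings of letter positions with no pair inside one of the $2j$ factors. The weight $m_\gamma(n)\geq0$ is the sum over matrix indices, and does not depend on $q$. The number $b_\gamma(q)$ is the contraction along $\gamma$ of $2j$ copies of the coefficient tensor of $q$ or of its conjugate.

No tensor is contracted with itself. Merge two tensors by summing over all their common indices. By Cauchy--Schwarz, the Euclidean norm of the result is at most the product of the two norms, and still no tensor is contracted with itself. By induction, $|b_\gamma(q)|\leq|q|^{2j}$.

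The sum $\sum_\gamma m_\gamma(n)$ can only grow if we also allow pairs that join different legs of the same factor. The enlarged sum is $\E\Tr\big(\bigotimes_lH_l\big)^{2j}$, where the Hermitian matrix $H_l$ is the one-leg Wick product of $x_1^{a_l}$ in leg $l$. Therefore
\[
\E\|W_n(q)\|^{2j}\leq n^{2r}|q|^{2j}\,\E\prod_l\|H_l\|^{2j}.
\]
By Step 1 and the facts recalled above, $\|H_l\|\leq a_l+2$ outside an event of probability $O(e^{-cn})$. We always have $\|H_l\|\leq C(1+\|G_1\|)^{a_l}$, where $C$ depends on $a_l$. Take $j=\lceil\log^2n\rceil$. By Cauchy--Schwarz, the exceptional event contributes $o(1)$ to the last expectation. Markov's inequality and the Borel--Cantelli lemma give \eqref{eq:haagerup}. Each space of homogeneous polynomials is finite-dimensional, so almost surely \eqref{eq:haagerup} holds for all $r$ and $q$ together.

\textbf{Step 3:} Decomposition of the ultraproduct.
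Fix an outcome for which all of the above holds, and fix $\omega$. Given a plain leg $i$ and a conjugate leg $j$, define
\[
\iota_{ij}:L^2(\N)\otimes\U_{r-1}\to\U_r,\qquad
v(s)\otimes(\xi_n)\mapsto\big(n^{-1/2}v(G)\otimes\xi_n\big),
\]
where the matrix $v(G)$ is placed in those two legs and $\U_0=\C$. By convergence of traces this is an isometry. The operators $G_l\otimes1$ and $1\otimes\bar G_l$ act on $M_n$ by left and right multiplication by $G_l$. So the range of $\iota_{ij}$ is invariant. On it, $\pi_\omega$ is the tensor product of the left-right representation on $L^2(\N)$ with the representation $\pi_\omega$ for $r-1$ pairs.

Let $\U_r'$ be the orthogonal complement of all these ranges, and let $\pi'$ be the restriction of $\pi_\omega$ to it. The terms with a cap in \eqref{eq:wick} vanish on $\U_r'$. So \eqref{eq:haagerup} bounds $\|\pi'(Uq)\|$ for homogeneous $q$. Moreover, the vectors $\pi_{\min}(Uw)1$ are orthonormal as $w$ runs over the monomials. Expand an arbitrary $q$ of degree at most $d$ in the basis $(Uw)$, and sum over at most $(d+1)^{2r}$ multidegrees. This gives
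\[
\|\pi'(q)\|\leq(d+2)^{4r}\|\pi_{\min}(q)1\|\leq(d+2)^{4r}\|\pi_{\min}(q)\| .
\]
Apply this to $(q^*q)^N$, take $2N$th roots and let $N\to\infty$. We get $\pi'\prec\pi_{\min}$, which proves (2).

We also have $\pi_{\min}\prec\pi_\alpha$. Indeed, multiplication is injective on the algebraic tensor product of the factor $\N$ with its commutant, and the spatial norm is the least $C^*$-norm \cite[Section IV.4]{Tak}. Together with induction on $r$, this shows that the restrictions of $\pi_\omega$ to $\U_r'$ and to each range of $\iota_{ij}$ are all $\prec\bigoplus_\alpha\pi_\alpha$. These invariant subspaces have dense span. Restriction to all of them is therefore an injective, hence isometric, homomorphism on the $C^*$-algebra generated by $\pi_\omega$. Thus $\pi_\omega\prec\bigoplus_\alpha\pi_\alpha$ for every $\omega$, which proves (1).
\end{proof}

\section{Optimal inputs for $(\Phi\otimes\bar\Phi)^{\otimes r}$}\label{sec:main}

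\begin{theorem}\label{thm:main}
For every $t\in(0,1)$ there is $k_0(t)$ such that, for each fixed $k\geq k_0(t)$, the following hold almost surely.
\begin{enumerate}
\item For every fixed $r\geq1$ and every fixed finite-dimensional channel $\Lambda$,
\[
\lim_{n\to\infty}S_{\min}\big((\Phi_n\otimes\bar\Phi_n)^{\otimes r}\otimes\Lambda\big)=r\,g(\lambda_{k,t})+S_{\min}(\Lambda).
\]
In particular \eqref{eq:intro} holds. The limit is attained by $\psi_n^{\otimes r}$ tensored with an optimal input of $\Lambda$.
\item The output $\Psi_n(\psi_n)$ converges to $\sigma_{\lambda_{k,t}}$. Its limiting eigenvalues are $\lambda_{k,t}$, once, and $(1-\lambda_{k,t})/(k^2-1)$, repeated $k^2-1$ times.
\item If $\varphi_n$ are unit vectors, possibly depending on the channel, with $S(\Psi_n(\varphi_n))\to g(\lambda_{k,t})$, then $|\la\varphi_n,\psi_n\ra|\to1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose a compact interval $I\subset(0,1)$ with $t$ in its interior. Take $k_0(t)$ so that Proposition \ref{prop:spectrum} and Theorem \ref{thm:free} hold on $I$, and write $\lambda=\lambda_{k,t}$.

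The matrix $\mathbf G_n=k^{-1/2}\sum_ih_i\otimes G_i$ is a GUE matrix of size $kn$. The spectral projection for its $d_n$ largest eigenvalues has the law of $P_n$. After enlarging the probability space, we may assume that this projection is $P_n$. We work on the event where Wigner's theorem, Theorem \ref{thm:notbell} and Proposition \ref{prop:norm} hold.

\textbf{Step 1:} Limit points of outputs.
Let $t'>t$ belong to $I$. Choose a continuous function $\chi$ with $0\leq\chi\leq1_{[c_{t'},\infty)}$ that equals $1$ on a neighbourhood of $[c_t,\infty)$. Then $\chi(\mathbf s)\leq p_{t'}$. By Wigner's theorem, $\chi(\mathbf G_n)P_n=P_n$ for large $n$, and in particular $P_n\leq\chi(\mathbf G_n)$.

Let $\V\subseteq R\otimes R'$ be the range of a Stinespring isometry of $\Lambda$, with projection $P_\V$. Consider the outputs of the unit vectors of $\W_{t'}^{\otimes r}\otimes\V$, and their images under permutations of the $r$ systems $B$. Let $\mathcal O_{t'}$ be the closed convex hull of these states.

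Let $Z_n$ be any output of $\Psi_n^{\otimes r}\otimes\Lambda$, and let $X\geq0$ be a matrix on the output space. For large $n$,
\[
\Tr(XZ_n)\leq\Big\|X^{1/2}\Big(\chi(\mathbf G_n)^{\otimes r}\otimes\overline{\chi(\mathbf G_n)}^{\otimes r}\otimes P_\V\Big)X^{1/2}\Big\| .
\]
Approximate $\chi$ uniformly on $[-3,3]$ by polynomials and apply Proposition \ref{prop:norm}(1). In $\pi_\alpha$, the matrices $\mathbf G_n$ and $\bar{\mathbf G}_n$ in matched legs become left and right multiplication by $\mathbf s$ on $L^2(\M)$. Replacing $\chi(\mathbf s)$ by $p_{t'}$ can only increase the norm. The middle operator then becomes the projection onto $\W_{t'}^{\otimes r}\otimes\V$, with the systems $B$ permuted by $\alpha$. Hence
\[
\limsup_n\Tr(XZ_n)\leq\max_{Z\in\mathcal O_{t'}}\Tr(XZ).
\]
Adding multiples of the identity extends this to all Hermitian $X$. By separation of convex sets, every limit point of $(Z_n)$ lies in $\mathcal O_{t'}$.

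\textbf{Step 2:} Proof of (1) and (2).
By Theorem \ref{thm:free} and concavity, the entropy is at least $r\,g(\lambda_{k,t'})+S_{\min}(\Lambda)$ on $\mathcal O_{t'}$. Let $t'\downarrow t$ and use Proposition \ref{prop:spectrum}(3). This gives the lower bound in (1). The upper bound follows from Theorem \ref{thm:notbell}, using the product input in the statement.

In particular $S(\Psi_n(\psi_n))\to g(\lambda)$. We also know that $\liminf\lambda_n\geq\lambda$. So \eqref{eq:twirl} forces $\lambda_n\to\lambda$ and $D(\Psi_n(\psi_n)\|\sigma_{\lambda_n})\to0$. This proves (2).

\textbf{Step 3:} Proof of (3).
Take $r=1$ and $\Lambda$ trivial. A unit vector $x\in\W_{t'}$ at distance $\eps$ from the top eigenspace satisfies $\la x,Ex\ra\geq\lambda_{k,t'}-\eps^2$. By \eqref{eq:stable} and concavity,
\[
S(Z)\geq g(\lambda_{k,t'})+\tfrac14h(t')\big(\lambda_{k,t'}-\la\phi|Z|\phi\ra\big)\qquad(Z\in\mathcal O_{t'}).
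\]
Letting $t'\downarrow t$, we find $\liminf_n\la\phi|\Psi_n(\varphi_n)|\phi\ra\geq\lambda$.

Fix $\omega$, and let $\xi\in A\otimes B\otimes\U_1$ be the class of $(V_n\varphi_nV_n^*)$. Then $\|E\xi\|^2\geq\lambda$. By Proposition \ref{prop:norm}(2), $\xi=\xi_0+\xi'$ with $\xi_0\in L^2(\M)$ and $\xi'\in A\otimes B\otimes\U_1'$. This decomposition is preserved by $E$ and by the operator induced by $\chi(\mathbf G_n)\otimes\overline{\chi(\mathbf G_n)}$. The latter fixes $\xi$, and hence both components. Therefore $\xi_0\in\bigcap_{t'>t}\W_{t'}=\W_t$.

To treat $\xi'$ we use $\pi'\prec\pi_{\min}$. Up to multiplicity, $\pi_{\min}$ with coefficients in $M_k\otimes M_k$ acts on $L^2(\M)\otimes L^2(\M)$, by left multiplication on the first factor and right multiplication on the second. There \eqref{eq:QXQ}, and hence \eqref{eq:Ex}, hold for the projections $Q_A\otimes1$ and $1\otimes Q_B$. As in Lemma \ref{lem:law}, the compressions of $1-Q_A$ to $p_{t'}L^2(\M)$ and of $1-Q_B$ to $L^2(\M)p_{t'}$ have norm $t'$. So $E$ has norm at most $t'+2/k$ on $p_{t'}L^2(\M)\otimes L^2(\M)p_{t'}$. It follows that $\|E\xi'\|\leq(t'+2/k)\|\xi'\|$. Letting $t'\downarrow t$,
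\[
\lambda\leq\la\xi_0,T\xi_0\ra+(t+2/k)^2\|\xi'\|^2 .
\]
By Proposition \ref{prop:spectrum}(1), $\xi$ is a multiple of $\psi$. The same argument applies to $(\psi_n)$, so $\lim_\omega|\la\varphi_n,\psi_n\ra|=1$. Since $\omega$ was arbitrary, (3) follows.
\end{proof}

\section{Discussion}

For $k\geq k_0(t)$, Theorem \ref{thm:main} identifies the minimizer sought in \cite{CFN}, in the limit $n\to\infty$. It is a channel-dependent correction of the Bell state, of size $O(1/k)$ in the limiting model. Entanglement among a fixed number of conjugate pairs gives no further gain in this limit. Together with the single-channel limit of \cite{BCN}, the theorem also determines the limit of the additivity gap $2S_{\min}(\Phi_n)-S_{\min}(\Phi_n\otimes\bar\Phi_n)$ for these $k$.

Three questions remain open. First, the threshold $k_0(t)$ given by the proof is very large, and for smaller $k$ we have only the upper bound of Theorem \ref{thm:notbell}. Second, we know $\lambda_{k,t}$ as an eigenvalue and through the expansion \eqref{eq:expansion}, but not in closed form. Third, the limit in $n$ is taken with $r$ fixed, so we do not obtain the regularized minimum output entropy or the classical capacity of $\Phi_n$ at a given $n$.

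\begin{thebibliography}{99}

\bibitem{AGZ} Anderson, G. W., Guionnet, A. and Zeitouni, O. {\it An Introduction to Random Matrices.} Cambridge University Press, 2010.

\bibitem{BCa} Belinschi, S. and Capitaine, M. {\it Strong convergence of tensor products of independent G.U.E. matrices.} arXiv:2205.07695.

\bibitem{BCN} Belinschi, S., Collins, B. and Nechita, I. {\it Almost one bit violation for the additivity of the minimum output entropy.} Comm. Math. Phys. 341 (2016); arXiv:1305.1567.

\bibitem{BC} Bordenave, C. and Collins, B. {\it Strong asymptotic freeness for independent uniform variables on compact groups associated to nontrivial representations.} Invent. Math. 237 (2024); arXiv:2012.08759.

\bibitem{CFN} Collins, B., Fukuda, M. and Nechita, I. {\it Towards a state minimizing the output entropy of a tensor product of random quantum channels.} J. Math. Phys. 53 (2012); arXiv:1111.6269.

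\bibitem{CN} Collins, B. and Nechita, I. {\it Random quantum channels I: Graphical calculus and the Bell state phenomenon.} Comm. Math. Phys. 297 (2010), 345--370.

\bibitem{FN} Fukuda, M. and Nechita, I. {\it Asymptotically well-behaved input states do not violate additivity for conjugate pairs of random quantum channels.} Comm. Math. Phys. 328 (2014); arXiv:1212.1630.

\bibitem{GF} Gour, G. and Friedland, S. {\it The minimum entropy output of a quantum channel is locally additive.} IEEE Trans. Inform. Theory 59 (2013); arXiv:1105.6122.

\bibitem{GYZ} Guo, N., Yao, P. and Zhou, H. {\it Exact multiplicativity under conjugate pairing: QMA(k) parallel repetition, channel norms, and entanglement.} arXiv:2612.47141.

\bibitem{Haa} Haagerup, U. {\it An example of a non nuclear $C^*$-algebra, which has the metric approximation property.} Invent. Math. 50 (1979), 279--293.

\bibitem{HT} Haagerup, U. and Thorbj{\o}rnsen, S. {\it Random matrices and K-theory for exact $C^*$-algebras.} Doc. Math. 4 (1999), 341--450.

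\bibitem{Has} Hastings, M. B. {\it Superadditivity of communication capacity using entangled inputs.} Nature Physics 5 (2009), 255--257.

\bibitem{HW} Hayden, P. and Winter, A. {\it Counterexamples to the maximal $p$-norm multiplicativity conjecture for all $p>1$.} Comm. Math. Phys. 284 (2008), 263--280.

\bibitem{HJK} Hayes, B., Jekel, D. and Kunnawalkam Elayavalli, S. {\it Questions on the structure of random embeddings of $L(\mathbb F_2)$.} arXiv:2606.02985.

\bibitem{Hir} Hirschman, I. I. {\it A note on entropy.} Amer. J. Math. 79 (1957), 152--156.

\bibitem{Jan} Janson, S. {\it Gaussian Hilbert Spaces.} Cambridge University Press, 1997.

\bibitem{LLNW} Leung, D., Lovitz, B., Nechita, I. and Wu, P. {\it Counterexamples to additivity of minimum output $p$-R\'enyi entropy of quantum channels for all $p\geq0$.} arXiv:2607.15210.

\bibitem{Tak} Takesaki, M. {\it Theory of Operator Algebras I.} Springer, 1979.

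\bibitem{Tom} Tomamichel, M. {\it Quantum Information Processing with Finite Resources.} Springer, 2016.

\bibitem{VDN} Voiculescu, D., Dykema, K. and Nica, A. {\it Free Random Variables.} American Mathematical Society, 1992.

\bibitem{Wang} Wang, J. {\it Unbounded Holevo additivity gaps in finite dimensions.} arXiv:2609.18222.

\bibitem{Wat} Watrous, J. {\it The Theory of Quantum Information.} Cambridge University Press, 2018.

\end{thebibliography}
\end{document}
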